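\documentclass[11pt, reqno]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ind}[1]{\mathbf{1}_{\{ #1 \}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\GUE}{\mathbf{G}_{a\times a}}
\newcommand{\Br}{\mathrm{Br}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Piv}{Piv}

\title{Exceptional times at the order--disorder transition of the Sepp\"al\"ainen--Johansson model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

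\maketitle

\begin{abstract}
\noindent We resample the Bernoulli$(1/2)$ weights of the Sepp\"al\"ainen--Johansson model at rate one and follow the passage time in the window between the ordered and disordered phases. At a fixed time, the place where the passage time reaches a given level is asymptotically distributed as the largest eigenvalue of a GUE matrix. We compute the Hausdorff dimension of the exceptional times at which, in logarithmic average, it has any other prescribed law. The dimension is $1-I$, where $I$ is the least Dirichlet energy of a tilt of the GUE producing that law, and there are no such times if $I>1$. We also compute the dimension of the times at which the passage time eventually stays below or above a given level. On the diagonal, the passage time obeys a law of the iterated logarithm with constant $\sqrt{2/\log 3}$, yet it is eventually at most one on a set of times of dimension $2/3$. A special case gives the exact dimension of the one-sided subdiffusive times of the dynamical discrete web.
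\end{abstract}

\section{Introduction}

The Sepp\"al\"ainen--Johansson (SJ) model \cite{Sep,Joh} is the following directed first-passage percolation on $\Z^2$. Paths take unit steps up or to the right.
\begin{itemize}
\item Vertical edges cost nothing.
\item The horizontal edge $(i-1,r)\to(i,r)$, which we call the edge $(i,r)$, costs $\omega(i,r)$. The weights $\omega(i,r)$ are independent Bernoulli$(1/2)$ variables.
\end{itemize}
Let $F(m,n)$ be the least cost of a path from the origin to $(m,n)$, and put $F(m,n)=0$ for $m<0$.

Sepp\"al\"ainen \cite{Sep} showed that $F(\lfloor\rho n\rfloor,n)/n\to\frac12(\sqrt\rho-1)_+^2$. In the ordered phase $\rho<1$ the passage time is eventually zero. In the disordered phase $\rho>1$ it has Tracy--Widom fluctuations \cite{Joh}. At $\rho=1$ it converges in law without rescaling, as found by Gravner, Tracy and Widom \cite{GTW}. Rahman \cite{Rah} described the whole transition window. He proved that
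$$\mathcal F_n(t)=F\big(n+\lfloor\sqrt{2n}\,t\rfloor,n\big),\qquad t\in\R,$$
converges to a counting process whose jumps are the largest eigenvalues of the successive minors $\GUE$ of a GUE matrix. In particular,
\begin{equation}\label{eqn:static}
\lim_n \pr(\mathcal F_n(t)\ge a)=\pr(\lmax(\GUE)\le t).
\end{equation}
This limit is tied to the Brownian web distance of Vet\H{o} and Vir\'ag \cite{VV}. Ransford, Vet\H{o} and Vir\'ag \cite{RVV} obtain the scaling limit of the full distance function, and also consider a dynamical version of the model.

Formula \eqref{eqn:static} concerns one scale and one sample of the weights. It does not say how the critical direction behaves over all scales, or whether that behaviour survives a perturbation of the weights. To study both questions, give each horizontal edge an independent rate-one Poisson clock, and resample its weight whenever the clock rings. This defines a stationary process $(\omega^\tau)_{\tau\ge0}$. A superscript $\tau$ will indicate a quantity computed from $\omega^\tau$. We ask which behaviours of probability zero occur at some times $\tau$, and how large the sets of such exceptional times are.

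This kind of question was introduced for percolation by H\"aggstr\"om, Peres and Steif \cite{HPS}. Critical percolation on the triangular lattice has exceptional times with an infinite cluster \cite{SS}, and they have dimension $31/36$ \cite{GPS}. By contrast, a random walk with resampled increments obeys the law of the iterated logarithm at all times \cite{BHPS}.

The closest earlier work concerns the dynamical discrete web of Howitt and Warren \cite{HW}. Its path from the origin is the boundary of the region $\{F^\tau=0\}$. Fontes, Newman, Ravishankar and Schertzer \cite{FNRS} discovered exceptional times at which this path stays on one side of a parabola, and gave non-matching bounds on their dimension. Jenkins \cite{Jen} found further kinds of exceptional times. Here we obtain exact dimensions, for every level of the passage time.

The formulas come from one principle: a behaviour which has probability $n^{-\beta/2}$ up to scale $n$ occurs on a set of times of dimension $1-\beta$. Propositions \ref{prop:upper} and \ref{prop:lower} make this precise. They use the covering and second moment methods of \cite{HPS,SS}. The main work is to show that scale $n$ is refreshed in time $n^{-1/2+o(1)}$ even on events of polynomially small probability.

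\section{Results}

Let $\mathbb H_a$ be the Euclidean space of $a\times a$ Hermitian matrices with $|H|^2=\operatorname{tr}H^2$. Its standard Gaussian measure $\gamma_a$ is the law of $\GUE$. For $g$ in the Sobolev space $H^1(\gamma_a)$, and for a probability measure $\nu$ on $\R$, define
\begin{align*}
\mathcal E(g)&=\int|\nabla g|^2\,d\gamma_a,\\
I_a(\nu)&=\inf\Big\{\mathcal E(g):\ \int g^2d\gamma_a=1\ \text{ and }\ \lmax\text{ has law $\nu$ under }g^2\gamma_a\Big\}.
\end{align*}
We write $\dim$ for Hausdorff dimension, with $\dim\emptyset=0$.

Our first result is about the statistics seen along a single sample. Let $\nu^\tau_{a,N}$ be the probability measure with distribution function
$$\nu^\tau_{a,N}\big((-\infty,t]\big)=\Big(\sum_{n=1}^N\frac1n\Big)^{-1}\sum_{n=1}^N\frac1n\,\ind{\mathcal F^\tau_n(t)\ge a}.$$
For fixed $\tau$, we will see that it converges almost surely to the law of $\lmax(\GUE)$, in agreement with \eqref{eqn:static}.

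\begin{theorem}\label{thm:laws}
Fix an integer $a\ge1$.
\begin{enumerate}
\item For each probability measure $\nu$ on $\R$, almost surely
$$\dim\{\tau\ge0:\ \nu^\tau_{a,N}\to\nu\text{ weakly as }N\to\infty\}=(1-I_a(\nu))_+.$$
\item Almost surely, for every $\tau\ge0$ the sequence $(\nu^\tau_{a,N})_N$ is tight, and each of its limit points $\nu$ satisfies $I_a(\nu)\le1$.
\end{enumerate}
\end{theorem}

For example, the normal law with mean $c$ and variance one has $I_1=c^2/4$. It therefore replaces the standard normal law at some times if $|c|<2$, and at no time if $|c|>2$. This freedom is lost as $a\to\infty$, that is, on moving towards the disordered phase. Let $F_2$ be the GUE Tracy--Widom distribution function.

\begin{corollary}\label{cor:TW}
Almost surely, for every $x\in\R$,
$$\lim_{a\to\infty}\ \sup_{\tau\ge0}\ \limsup_{N\to\infty}\ \Big|\nu^\tau_{a,N}\big((-\infty,2\sqrt a+xa^{-1/6}]\big)-F_2(x)\Big|=0.$$
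\end{corollary}

Next we impose a constraint at every large scale. Define
\begin{align*}
T_a^+(t)&=\{\tau\ge0:\ \mathcal F_n^\tau(t)<a\text{ for all large }n\},\\
T_a^-(t)&=\{\tau\ge0:\ \mathcal F_n^\tau(t)\ge a\text{ for all large }n\}.
\end{align*}
Let $\theta_a^\pm(t)$ be the principal Dirichlet eigenvalue of $-\Delta+H\cdot\nabla$ on $D^\pm=\{H\in\mathbb H_a:\pm(\lmax(H)-t)>0\}$:
$$\theta_a^\pm(t)=\inf\Big\{\mathcal E(g):\ g\in C_c^\infty(D^\pm),\ \int g^2d\gamma_a=1\Big\}.$$

\begin{theorem}\label{thm:slow}
For each $a\ge1$, $t\in\R$ and either sign, almost surely
$$\dim T_a^\pm(t)=(1-\theta_a^\pm(t))_+.$$
The set $T_a^\pm(t)$ is almost surely empty if $\theta_a^\pm(t)>1$.
\end{theorem}

A formula of the same type holds for the slow points of Brownian motion \cite{Per}.

To relate Theorem \ref{thm:slow} to \cite{FNRS}, consider the path from the origin that steps right whenever this is free, and up otherwise. Let $S^\tau(u)$ be the number of right steps minus the number of up steps among its first $u$ steps. This is the path from the origin in the dynamical discrete web.

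\begin{corollary}\label{cor:diag}
\begin{enumerate}
\item Almost surely, the set $\{\tau:\limsup_nF^\tau(n,n)\le k\}$ has a deterministic dimension $d_k$, where
$$d_0=0,\qquad d_1=\frac23,\qquad d_k=1-3^{-k^2/2+o(k^2)}\quad\text{as }k\to\infty.$$
In particular, the times at which $F^\tau(n,n)$ is bounded have dimension one.
\item For each $K>0$, the set $\{\tau:\inf_u(S^\tau(u)+K\sqrt u)>-\infty\}$ almost surely has dimension $1-\theta_1^+(-K)$, and this number is positive.
\end{enumerate}
\end{corollary}

Our last result shows that bounded passage times on the diagonal are indeed exceptional. It also identifies the largest values that ever occur.

\begin{theorem}\label{thm:fast}
At a fixed time, almost surely
\begin{equation}\label{eqn:LIL}
\limsup_n\frac{F(n,n)}{\sqrt{\log\log n}}=\sqrt{\frac2{\log3}}.
\end{equation}
For each $c>0$, almost surely
$$\dim\Big\{\tau\ge0:\ \limsup_n\frac{F^\tau(n,n)}{\sqrt{\log n}}\ge c\Big\}=(1-c^2\log3)_+,$$
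and this set is empty if $c^2\log3>1$.
\end{theorem}

We do not decide whether the sets in these theorems are empty in the borderline cases $I_a(\nu)=1$, $\theta_a^\pm(t)=1$ and $c^2\log3=1$.

\section{Preliminaries}

Throughout, $N$ is large, $L=\log N$, and $C$ is a constant that may change from line to line. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-K})$ for every $K$. Distances between functions are in the supremum norm.

\subsection*{Exploring the level sets}

The function $F(\cdot,r)$ has increments in $\{0,1\}$. With the convention $F(i,-1)=\infty$ for $i\ge1$, it satisfies
$$F(i,r)=\min\{F(i,r-1),\ F(i-1,r)+\omega(i,r)\},\qquad i\ge1,\ r\ge0.$$
For $a,r\ge0$ let $P_a(r)=\min\{i\ge0:F(i,r)\ge a\}$, and put $P_a(-1)=0$. For $a\ge1$ set
$$y_a(r)=\max\{P_a(r-1),\ P_{a-1}(r)+1\}.$$
Then $F(y_a(r)-1,r)=a-1$, while $F(i,r-1)\ge a$ for $i\ge y_a(r)$. Hence $P_a(r)$ is the first $i\ge y_a(r)$ with $\omega(i,r)=1$. To find it, level $a$ reads from left to right the edges in
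\begin{equation}\label{eqn:Q}
Q_a(r)=\{(i,r):y_a(r)\le i\le P_a(r)\}=\{(i,r):\ i\ge1,\ F(i-1,r)=a-1,\ F(i,r-1)\ge a\}.
\end{equation}
These sets are disjoint, and levels $1,\dots,a$ can be explored without reading any other edges. So the run lengths $G_a(r)=P_a(r)-y_a(r)$ are independent geometric variables of mean $1$ and variance $2$. Those in row $r$ are independent of the rows below. This is the usual description of the model as a pushing particle system; compare \cite{DW}.

For real $u\ge1$ and $n=\lfloor u\rfloor$, put $\Lambda_a(u)=(P_a(n)-n)/\sqrt{2n}$. Then
$$\mathcal F_n(t)\ge a\iff\Lambda_a(n)\le t.$$
Let $W_a(n)=2^{-1/2}\sum_{r=1}^n(G_a(r)-1)$, interpolated linearly. For continuous functions $w=(w_1,w_2,\dots)$ define
$$X_a[w](u)=\max_{0=u_0\le\dots\le u_a=u}\ \sum_{b=1}^a\big(w_b(u_b)-w_b(u_{b-1})\big).$$
The recursion above says that $P_a(n)-a$ is the last passage time from $(1,0)$ to $(a,n)$ in the array $G$. Therefore
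\begin{equation}\label{eqn:LPP}
0\le P_a(n)-a-n-\sqrt2\,X_a[W](n)\le a\max_{b\le a,\,r\le n}G_b(r).
\end{equation}
The map $w\mapsto X_a[w]$ is $2a$-Lipschitz. Writing $w^{(u)}=w(u+\cdot)-w(u)$, we also have
\begin{gather}
X_1[w](u)+X_a[w^{(u)}](v)\le X_a[w](u+v)\le X_a[w](u)+X_a[w^{(u)}](v),\label{eqn:sandwich}\\
X_a[w](u+v)\ge X_a[w](u)+w_a^{(u)}(v).\label{eqn:drop}
\end{gather}

\subsection*{Regularity at all times}

Let $\mathcal R_N$ be the event that, for all $a\le L$, we have $G_a(r)\le L^2$ for $0\le r\le N$ and $|W_a(u)-W_a(v)|\le L^3\sqrt{|u-v|}$ for $u,v\in[0,N]$. It holds w.o.p.\ by Bernstein's inequality. On $\mathcal R_N$, \eqref{eqn:LPP}--\eqref{eqn:drop} give, for $a\le L$ and $0\le u\le u+v\le N$,
\begin{equation}\label{eqn:reg}
\begin{gathered}
|X_a[W^{(u)}](v)|\le L^4\sqrt v,\qquad |X_a[W](u+v)-X_a[W](u)|\le L^4\sqrt v,\\
\big|\Lambda_a(u)-u^{-1/2}X_a[W](u)\big|\le CL^4u^{-1/2}\quad(u\ge1).
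\end{gathered}
\end{equation}

Suppose an event $A$ depends on finitely many edges. An edge is \emph{pivotal} for $A$ if flipping its weight changes $\mathbf 1_A$. Let $\Piv(A)$ be the number of pivotal edges. If $A$ holds at some time in a compact interval $J$, then either it holds at the right endpoint or the process leaves $A$ during $J$. Thus
\begin{equation}\label{eqn:exit}
\pr(\omega^\tau\in A\text{ for some }\tau\in J)\le\pr(A)+|J|\,\E[\Piv(A)\mathbf 1_A].
\end{equation}
The event $\mathcal R_N$ depends on at most $N^4$ edges, since we may stop exploring as soon as a run exceeds $L^2$. By \eqref{eqn:exit} and the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eqn:alltimes}
\text{for every $\tau\ge0$, we have $\omega^\tau\in\mathcal R_N$ for all large $N$.}
\end{equation}

\subsection*{The Brownian model}

Let $B_1,B_2,\dots$ be independent standard Brownian motions, and let $\Lambda_a^\Br(u)=u^{-1/2}X_a[B](u)$. By the Koml\'os--Major--Tusn\'ady (KMT) theorem \cite{KMT}, there is a coupling in which w.o.p.\ $|W_a-B_a|\le L^2$ on $[0,N]$ for all $a\le L$. In this coupling, w.o.p.
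\begin{equation}\label{eqn:KMT}
|\Lambda-\Lambda^\Br|\le1/L\quad\text{on}\quad\mathcal D_N=\{1,\dots,\lfloor L\rfloor\}\times[L^{20},N].
\end{equation}

For fixed $a$, the process $X_a[B]$ has the law of the largest eigenvalue of a standard Brownian motion in $\mathbb H_a$ \cite{OY}. So $s\mapsto\Lambda_a^\Br(e^s)$ has the law of $\lmax(H_s)$, where $H_s$ is the stationary Ornstein--Uhlenbeck process with generator $\frac12(\Delta-H\cdot\nabla)$. We use three facts about this process.

First, the occupation measure $T^{-1}\int_0^T\delta_{H_s}ds$ satisfies a large deviation principle in the weak topology, at speed $T$, with good rate function $g^2\gamma_a\mapsto\mathcal E(g)/2$ for $g\ge0$ \cite{DV,DS}. By contraction, the occupation measure of $\lmax(H_s)$ satisfies one with good rate function $I_a/2$. For $a=1$ this rate function also governs deviations from the almost sure central limit theorem \cite{MS}.

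Second, the generator killed outside $D^\pm$ has compact resolvent and a non-negative ground state. By the spectral theorem,
\begin{equation}\label{eqn:persist}
\pr(H_s\in D^\pm\text{ for }0\le s\le T)=e^{-\theta_a^\pm(t)T/2+o(T)}.
\end{equation}
The exponent is continuous in $t$. Indeed, let $V=\eta\,\mathrm{Id}$. The function $\tilde g(H)=g(H-V)e^{\langle V,H\rangle/2-|V|^2/4}$ has the same $L^2(\gamma_a)$ norm as $g$. If this norm is one, then $\mathcal E(\tilde g)^{1/2}\le\mathcal E(g)^{1/2}+|V|/2$. So $t\mapsto\theta_a^\pm(t)^{1/2}$ is Lipschitz.

Third, for each fixed $x\in\R$,
\begin{equation}\label{eqn:DM}
\pr(\lmax(\GUE)\le x)=3^{-a^2/2+o(a^2)}\qquad\text{as }a\to\infty.
\end{equation}
For $x=0$ this is the formula of Dean and Majumdar \cite{DM}; see \cite{DeS} for a proof. The general case follows from the Cameron--Martin and H\"older bound $\gamma_a(A+V)\le\gamma_a(A)^{1-\varepsilon}e^{|V|^2/(2\varepsilon)}$, applied with $V=\pm x\,\mathrm{Id}$, for which $|V|^2=ax^2$.

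\subsection*{From probabilities to dimensions}

All three theorems rest on the following two propositions.

\begin{proposition}\label{prop:upper}
For $N=2^j$, let $\mathcal A_N$ be a set of real functions on $\mathcal D_N$. Suppose that, for some $\eta>0$ and $\beta\ge0$,
$$\pr\big(\dist(\Lambda^\Br,\mathcal A_N)\le\eta\big)\le N^{-\beta/2+o(1)}.$$
Then almost surely the set of $\tau$ such that $\Lambda^\tau\in\mathcal A_N$ for infinitely many $N$ has dimension at most $(1-\beta)_+$. It is empty if $\beta>1$.
\end{proposition}

For the lower bound we cut the plane into horizontal slabs. Given integers $0=n_0<n_1<\cdots$ and $k_j\ge1$, put $m_j=n_j-n_{j-1}$ and
$$W^{\tau,j}=\big(W^\tau_a(n_{j-1}+v)-W^\tau_a(n_{j-1})\big)_{a\le k_j,\ 0\le v\le m_j},\qquad B^j=(B_a(v))_{a\le k_j,\ 0\le v\le m_j}.$$

\begin{proposition}\label{prop:lower}
Assume that $n_j\ge e^{j^2}$ and $k_j\le\log n_j$ for large $j$, and let $\kappa_j=n_j^{1/2+o(1)}$. Suppose $\mathcal B_j$ are Borel sets of paths such that, for some $0\le\beta<1$,
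$$\prod_{i\le j}\pr(B^i\in\mathcal B_i)\ge n_j^{-\beta/2-o(1)}.$$
Then almost surely the set of $\tau$ such that $\dist(W^{\tau,j},\mathcal B_j)\le\kappa_j$ for all large $j$ has dimension at least $1-\beta$.
\end{proposition}

\section{Proof of Proposition \ref{prop:upper}}

We need a bound on the number of pivotal edges that remains valid on rare events. Pivotal edges are contacts between a forward and a backward exploration, as are the switching points of the dynamical web \cite{NRS}. We count them by showing that they lie in sets on which the weights are all equal, and yet sum like fair coins.

\begin{lemma}\label{lem:piv}
Uniformly in $0\le m,n\le2N$ and $1\le k\le L$, w.o.p.\ at most $L^4\sqrt N$ edges are pivotal for $\{F(m,n)\ge k\}$.
\end{lemma}

\begin{proof}
Let $\bar F(i,r)$ be the passage time from $(i,r)$ to $(m,n)$, with $\bar F(i,n+1)=\infty$. Rotating the plane by a half turn gives a backward exploration from $(m,n)$. In row $r$, its level $b$ reads
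$$\bar Q_b(r)=\{(i,r):\ i\le m,\ \bar F(i,r)=b-1,\ \bar F(i-1,r+1)\ge b\}.$$
W.o.p., $|\bar Q_b(r)|\le L^2$ for all $b\le L$ and $0\le r\le n$.

Fix $a,b\le L$ and an interval of rows $R\subset[0,n]$. Let $\Sigma_a$ be the sum of $2\omega(e)-1$ over the edges of $\bigcup_{r\in R}\bar Q_b(r)$ that are not read by the forward levels $1,\dots,a$. First explore these forward levels up to row $n$. Then run the backward exploration one edge at a time. Each term of $\Sigma_a$ is a fresh fair sign when it is read. So $\Sigma_a$ is the position of a simple random walk after a number of steps which is w.o.p.\ at most $3NL^2$. Hence $|\Sigma_a|\le L^2\sqrt N$ w.o.p. The same holds for $\Sigma_0$. Subtracting $\Sigma_a$ from $\Sigma_{a-1}$, we find that w.o.p., for all $a,b$ and $R$,
\begin{equation}\label{eqn:signs}
\Big|\sum_{r\in R}\ \sum_{e\in Q_a(r)\cap\bar Q_b(r)}(2\omega(e)-1)\Big|\le2L^2\sqrt N.
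\end{equation}

Let $e=(i,r)$ be pivotal. Then every path to $(m,n)$ avoiding $e$ costs at least $k$, and $F(i-1,r)+\bar F(i,r)=k-1$. Call $a=F(i-1,r)+1$ the type of $e$, and put $b=k+1-a$. A path that steps up from $(i,r-1)$ to $(i,r)$ avoids $e$, so $F(i,r-1)\ge a$. By \eqref{eqn:Q}, $e\in Q_a(r)$. By symmetry, $e\in\bar Q_b(r)$. We count the pivotal edges of a given type $a$ in two cases.

Suppose $F(m,n)\ge k$. Then every edge of $Q_a(r)\cap\bar Q_b(r)$ has weight one, since otherwise a path through it would cost $k-1$. By \eqref{eqn:signs} there are at most $2L^2\sqrt N$ such edges.

Suppose $F(m,n)<k$, and that pivotal edges of type $a$ exist. Let $r_1$ and $r_2$ be the lowest and highest rows containing one, and choose one in each of these rows. A geodesic $\pi$ to $(m,n)$ costs $k-1$ and passes through both edges. It has cost $a-1$ on arriving at either of them. So its portion between them costs nothing, and $F=a-1$ and $\bar F=b-1$ at every vertex of that portion.

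Now let $r_1<r<r_2$ and $(i,r)\in Q_a(r)\cap\bar Q_b(r)$. Say that $\pi$ enters row $r$ from $(i_0,r-1)$ and leaves it for $(i_1,r+1)$. Since $F(i_0,r-1)=a-1<F(i,r-1)$, we have $i_0<i$. Since $\bar F(i_1,r+1)=b-1<\bar F(i-1,r+1)$, we have $i_1\ge i$. Thus $\pi$ uses the edge $(i,r)$, which must have weight zero. By \eqref{eqn:signs} there are at most $2L^2\sqrt N$ such edges. Rows $r_1$ and $r_2$ contribute at most $2L^2$ more.

Summing over the $k$ types proves the lemma.
\end{proof}

We now prove the proposition. Choose $O(L^{11})$ integers $n\in[\lfloor L^{20}\rfloor,N]$ such that the intervals $[n,(1+L^{-10})n]$ cover $[L^{20},N]$. Call the events
$$\{\Lambda_a(n)\le t\}=\{\mathcal F_n(t)\ge a\},\qquad n\text{ as chosen},\quad a\le L,\quad t\in L^{-1}\Z\cap[-2L^4,2L^4],$$
the \emph{tests}. There are at most $L^{18}$ tests, and Lemma \ref{lem:piv} applies to each. By \eqref{eqn:reg}, if two configurations in $\mathcal R_N$ agree on all tests, then their functions $\Lambda$ differ by at most $C/L$ on $\mathcal D_N$.

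Let $A_N$ be the event that $\omega$ agrees on all tests with some configuration in $\mathcal R_N\cap\{\Lambda\in\mathcal A_N\}$. On $A_N\cap\mathcal R_N$ we have $\dist(\Lambda,\mathcal A_N)\le C/L$. So \eqref{eqn:KMT} and the hypothesis give $\pr(A_N)\le N^{-\beta/2+o(1)}$.

An edge that is pivotal for $A_N$ is pivotal for some test. Hence $\Piv(A_N)\le L^{22}\sqrt N$ w.o.p., and $\Piv(A_N)\le CN^2$ always. Divide $[0,1]$ into $\lceil\sqrt N\rceil$ equal intervals. By \eqref{eqn:exit}, each of them contains a time with $\omega^\tau\in A_N$ with probability at most $N^{-\beta/2+o(1)}$.

Let $\mathcal J_N$ be the collection of intervals that contain such a time. For every $\alpha\ge0$ with $\alpha>1-\beta$,
$$\E\sum_{N=2^j}\ \sum_{J\in\mathcal J_N}|J|^\alpha\le\sum_{N=2^j}N^{(1-\beta-\alpha)/2+o(1)}<\infty.$$
By \eqref{eqn:alltimes}, each time in $[0,1]$ from the set in the proposition is covered by $\mathcal J_N$ for infinitely many $N$. This gives the dimension bound on $[0,1]$. If $\beta>1$, taking $\alpha=0$ shows that there are no such times. Stationarity extends both conclusions to $[0,\infty)$. \qed

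\section{Proof of Proposition \ref{prop:lower}}

Two web paths taken at different times stick together for a while when they meet \cite{HW,FNRS}. The next lemma shows that this effect is negligible at scale $N$, for all levels at once, when the times differ by more than $N^{-1/2+\delta}$. Let $\mathcal G_n$ be the $\sigma$-field generated by the whole dynamics in the rows $r\le n$.

\begin{lemma}\label{lem:dec}
Fix $0<\delta<1/2$. Let $0\le n<N$, $k\le L$ and $N^{-1/2+\delta}\le|\tau-\tau'|\le1$, and write $G=G^\tau$ and $G'=G^{\tau'}$. On an extension of the probability space there is an array $\tilde G$ with the following properties, conditionally on $\mathcal G_n$. The arrays $G$ and $\tilde G$, restricted to $a\le k$ and $n<r\le N$, are independent and have the same law. Moreover, w.o.p., uniformly in $n,k,\tau,\tau'$ and the conditioning,
$$\max_{a\le k}\ \max_{n<u\le N}\Big|\sum_{n<r\le u}\big(G'_a(r)-\tilde G_a(r)\big)\Big|\le N^{1/2-\delta/3}.$$
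\end{lemma}

\begin{proof}
Primes refer to time $\tau'$. Let $E(r)=\bigcup_{a\le k}Q_a(r)$. In row $r$, replace the weights of $\omega'$ on $E(r)$ by fresh fair bits. Explore the resulting row starting from the positions $P'_a(r-1)$, and let $\tilde G_a(r)$ be the run lengths found. Let $\mathcal H_r$ be generated by $\mathcal G_r$ and the fresh bits in rows up to $r$.

The set $E(r)$ is found by reading only its own edges. So the modified row consists of independent fair bits, even given $\mathcal H_{r-1}$ and $(G_a(r))_{a\le k}$. This proves the first assertion. Also, $\tilde G_a(r)=G'_a(r)$ for all $a\le k$ whenever $E(r)\cap E'(r)=\emptyset$.

W.o.p., all the run lengths under consideration are at most $L^2$, and all sums of $G_a-1$ or $G'_a-1$ over subintervals of $(n,N]$ are at most $L^2\sqrt N$ in absolute value. We work on this event. Every edge of $E(r)$ then lies within distance $2L^3$ of some $P_a(r-1)$, and similarly for $E'(r)$. Put $\ell=\lceil4L^3\rceil$, and call row $r$ \emph{close} if $|P_a(r-1)-P'_b(r-1)|\le\ell$ for some $a,b\le k$. The arrays $\tilde G$ and $G'$ agree in rows that are not close. We shall bound the number of close rows.

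First consider the total push $U_a=\sum_{n<r\le N}(y_a(r)-P_a(r-1))$, whose terms are non-negative. We have $U_1=0$. If $r$ is the last row in which level $a$ is pushed, then $y_a(r)=P_{a-1}(r)+1$. Since $P_a(n)\ge P_{a-1}(n)+1$, this gives
$$U_a+\sum_{n<s<r}G_a(s)=y_a(r)-P_a(n)\le P_{a-1}(r)-P_{a-1}(n)\le U_{a-1}+\sum_{n<s\le r}G_{a-1}(s).$$
By induction $U_a\le3L^3\sqrt N$. The same bound holds for $U'_b$.

Fix $a,b\le k$. Put $D(r)=P_a(r)-P'_b(r)$ and $\zeta(r)=G_a(r)-G'_b(r)$. Let $\psi$ be the convex $C^1$ function that equals $x^2$ on $[-\ell-1,\ell+1]$ and is affine on each side of this interval. For integers $x$ and $z$,
$$\psi(x+z)\ge\psi(x)+\psi'(x)z+\ind{|x|\le\ell,\ z\ne0}.$$
The increment of $D$ in row $r$ is $\zeta(r)$ plus the difference of the two pushes. Summing over rows gives
\begin{multline*}
\#\{r:|D(r-1)|\le\ell,\ \zeta(r)\ne0\}\\
\le(2\ell+2)\big(|D(N)-D(n)|+U_a+U'_b\big)-\sum_r\psi'(D(r-1))\zeta(r).
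\end{multline*}
The last sum is a difference of two martingale transforms of centred geometric variables, with coefficients bounded by $2\ell+2$. By Bernstein's inequality and the bounds on the pushes, the right side is w.o.p.\ at most $L^C\sqrt N$.

Let $q=1-e^{-|\tau-\tau'|}$, so that $q\ge\frac12N^{-1/2+\delta}$. Condition on $\mathcal H_{r-1}$ and on row $r$ of $\omega$. The weights in row $r$ of $\omega'$ remain independent, and each takes each value with probability at least $q/2$. The position $y'_b(r)$ is determined by the weights to its left, and the weight there decides whether $G'_b(r)=0$. Hence $\pr(\zeta(r)\ne0\mid\mathcal H_{r-1})\ge q/2$. By Azuma's inequality, w.o.p.
$$\frac q2\,\#\{r:|D(r-1)|\le\ell\}\le L^C\sqrt N.$$
Summing over $a$ and $b$, there are w.o.p.\ at most $L^CN^{1-\delta}$ close rows.

Whether row $r$ is close is determined by $\mathcal H_{r-1}$. So the values of $G'_a-1$ in successive close rows are the steps of a centred random walk, and so are those of $\tilde G_a-1$. During $L^CN^{1-\delta}$ steps, both walks stay within $L^CN^{(1-\delta)/2}$ of zero w.o.p. The lemma follows.
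\end{proof}

We now prove the proposition. Fix $\delta>0$ so small that $\beta'=(\beta+2\delta)/(1-2\delta)$ lies in $(0,1)$. Put $L_j=\log n_j$ and
$$h_j(w)=\exp\big(-L_j^2\dist(w,\mathcal B_j)/\kappa_j\big),\qquad f_j(w)=h_j(w)\ind{\dist(w,\mathcal B_j)\le\kappa_j}.$$
Then $0\le h_j-f_j\le e^{-L_j^2}$. Moving $w$ by at most $n_j^{1/2-\delta/3}$ multiplies $h_j(w)$ by $1+O(n_j^{-\delta/4})$.

Write $f_j^\tau=f_j(W^{\tau,j})$ and $p_j=\E f_j^\tau$, and note that $f_j^\tau$ is independent of $\mathcal G_{n_{j-1}}$. The hypothesis implies $\pr(B^j\in\mathcal B_j)\ge1/n_j$ for large $j$. So the KMT coupling gives $p_j\ge\frac12\pr(B^j\in\mathcal B_j)$ for all $j$ from some $j_0$ on. Since $2^j=n_j^{o(1)}$,
\begin{equation}\label{eqn:product}
\prod_{j_0\le i\le j}p_i^{-1}\le Cn_j^{\beta/2+\delta}.
\end{equation}

Let $\tau,\tau'\in[0,1]$. We always have $\E[f_j^\tau f_j^{\tau'}\mid\mathcal G_{n_{j-1}}]\le p_j$. If $|\tau-\tau'|\ge n_j^{-1/2+\delta}$, then Lemma \ref{lem:dec} gives
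$$\E[f_j^\tau f_j^{\tau'}\mid\mathcal G_{n_{j-1}}]\le(1+Cn_j^{-\delta/4})\big(\E h_j(W^{0,j})\big)^2+O(n_j^{-3})\le(1+Cn_j^{-\delta/4})\,p_j^2.$$
Let $Z_J(\tau)=\prod_{j=j_0}^Jf_j^\tau/p_j$. Condition successively on the slabs, and use \eqref{eqn:product} for those with $n_j^{-1/2+\delta}>|\tau-\tau'|$. Uniformly in $J$, we obtain
$$\E Z_J(\tau)=1,\qquad\E[Z_J(\tau)Z_J(\tau')]\le C|\tau-\tau'|^{-\beta'}.$$

Fix $0<\alpha<1-\beta'$. The measures $\mu_J=Z_J(\tau)\,d\tau$ on $[0,1]$ have expected mass one. Their energies $\iint|\tau-\tau'|^{-\alpha}d\mu_J\,d\mu_J$ have bounded expectation and dominate the squared mass. By the Paley--Zygmund and Markov inequalities, with positive probability infinitely many $\mu_J$ have mass at least $1/2$ and energy at most $C$. On this event a subsequence converges weakly to a non-zero measure $\mu$ of finite energy. In particular, $\mu$ has no atoms.

Almost surely, each row contains edges arbitrarily far to the right whose weight equals one throughout $[0,1]$. So each $f_j^\tau$ is determined, for all $\tau\in[0,1]$, by a finite set of edges, and it has finitely many jumps. As $\mu$ is supported on the closure of $\{\tau:f_j^\tau>0\}$ and has no atoms, it gives full mass to this set for every $j\ge j_0$. By Frostman's criterion, the set in the proposition has dimension at least $\alpha$ with positive probability.

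The process $(\omega^\tau)$ is mixing, so almost surely the same construction succeeds in some interval $[i,i+1]$. Letting $\alpha\uparrow1-\beta'$ and $\delta\downarrow0$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:laws}}

Let $d$ be the bounded Lipschitz distance between probability measures on $\R$. For a measurable function $\lambda$, write
$$M[\lambda;u_1,u_2]=\frac1{\log(u_2/u_1)}\int_{u_1}^{u_2}\delta_{\lambda(u)}\,\frac{du}u.$$
This is a $1$-Lipschitz function of $\lambda$. Comparing weights shows that $d(\nu^\tau_{a,n},M[\Lambda^\tau_a;L^{20},N])\to0$, uniformly in $\tau$ and $N/2\le n\le N$.

Let $\mathcal C$ be a closed set of probability measures, and let $0\le\beta<\inf_{\mathcal C}I_a$. Since $\{I_a\le\beta\}$ is compact, there is an $\eta>0$ such that $I_a>\beta$ on the closed $2\eta$-neighbourhood of $\mathcal C$. Put
$$\mathcal A_N=\{\lambda:\ d(M[\lambda_a;L^{20},N],\mathcal C)\le\eta\}.$$
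The large deviation upper bound verifies the hypothesis of Proposition \ref{prop:upper}. Letting $\beta$ increase, we find that almost surely
\begin{equation}\label{eqn:closed}
\dim\Big\{\tau:\ \liminf_N d(\nu^\tau_{a,N},\mathcal C)=0\Big\}\le\Big(1-\inf_{\mathcal C}I_a\Big)_+,
\end{equation}
and that this set is empty if $\inf_{\mathcal C}I_a>1$.

Taking $\mathcal C=\{\nu\}$ gives the upper bound in part 1. For part 2, let $\mathcal C$ consist of the measures at distance at least $\varepsilon$ from the compact set $\{I_a\le1\}$. Then $\inf_{\mathcal C}I_a>1$ because $I_a$ is good, and we let $\varepsilon\downarrow0$. Also, $I_a$ vanishes only at the law of $\lmax(\GUE)$. So \eqref{eqn:closed} gives convergence to this law at Lebesgue almost every time, and hence, by stationarity, almost surely at each fixed time.

For the lower bound, suppose $I_a(\nu)<1$. Take
\begin{equation}\label{eqn:slabs}
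n_j=\lceil e^{j^2}\rceil,\qquad k_j=a,\qquad\kappa_j=\sqrt{n_{j-1}}/j.
\end{equation}
Write $Y[w](v)=v^{-1/2}X_a[w](v)$. For large $j$, let $\mathcal B_j$ be the set of paths $w$ with
$$d\big(M[Y[w];n_{j-1},m_j],\nu\big)<\eta_j.$$
For small $j$, here and below, let $\mathcal B_j$ be the set of all paths. We have $\log(m_j/n_{j-1})=2j+O(1)$. By stationarity and the large deviation lower bound, we can let $\eta_j\to0$ so slowly that $\pr(B^j\in\mathcal B_j)\ge e^{-(I_a(\nu)+o(1))j}$. Thus Proposition \ref{prop:lower} applies with $\beta=I_a(\nu)$.

Let $\tau$ belong to the resulting set, and put $Y^j=Y[W^{\tau,j}]$. Since $2a\kappa_j/\sqrt{n_{j-1}}\to0$, we have $M[Y^j;n_{j-1},m_j]\to\nu$. By \eqref{eqn:alltimes} we may use \eqref{eqn:reg} with $N=n_j$, for which $L^4=O(j^8)$. Together with \eqref{eqn:sandwich}, this gives
$$\Lambda^\tau_a(n_{j-1}+v)-Y^j(v)\to0\qquad\text{uniformly for }e^{\sqrt j}n_{j-1}\le v\le m_j.$$
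In this range $(n_{j-1}+v)/v\to1$. The rest of the slab has logarithmic length $O(\sqrt j)=o(j)$. Hence $M[\Lambda_a^\tau;n_{j-1},n_j]\to\nu$. Since $\log n_j/\log n_{j-1}\to1$, averaging over slabs yields $\nu^\tau_{a,N}\to\nu$. This proves Theorem \ref{thm:laws}. \qed

We turn to Corollary \ref{cor:TW}. Let $\phi_a$ be the indicator of $\{\lmax\le2\sqrt a+xa^{-1/6}\}$ minus its mean under $\gamma_a$. That mean tends to $F_2(x)$. Measures with finite $I_a$ have no atoms. So, by part 2 of the theorem, it suffices to show that $\int\phi_ag^2d\gamma_a\to0$ uniformly over $g$ with $\|g\|_2=1$ and $\mathcal E(g)\le2$.

Let $\Pi_p$ be the orthogonal projection in $L^2(\gamma_a)$ onto polynomials of degree at most $p$. Then $\|g-\Pi_pg\|_2^2\le2/p$, and $\|(\Pi_pg)^2\|_2\le3^p$ by hypercontractivity. Using this and the Hermite expansion of $\phi_a$,
$$\Big|\int\phi_ag^2d\gamma_a\Big|\le3^p\|\Pi_{2p}\phi_a\|_2+2\sqrt{2/p},\qquad\|\Pi_{2p}\phi_a\|_2^2\le e^p\,\E[\phi_a(H_0)\phi_a(H_1)].$$
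The covariance $\E[\phi_a(H_0)\phi_a(H_s)]$ is non-negative and non-increasing in $s$. On the time scale $a^{-1/3}$, the two-time distributions of $a^{1/6}(\lmax(H_s)-2\sqrt a)$ converge to those of the Airy process, and these factorise as the time separation grows \cite{AvM,Wid}. So the covariance at $s=1$ tends to zero. Letting $a\to\infty$ and then $p\to\infty$ proves the corollary. \qed

\section{Proof of Theorem \ref{thm:slow}}

For the upper bound, let $\mathcal A_N$ be the set of $\lambda$ with $\pm(\lambda_a-t)\ge0$ on $[L^{20},N]$. By \eqref{eqn:persist}, Proposition \ref{prop:upper} applies with $\beta=\theta_a^\pm(t\mp2\eta)$. Letting $\eta\downarrow0$ gives the upper bound and the assertion about emptiness.

For the lower bound, assume $\theta_a^\pm(t)<1$ and use the parameters \eqref{eqn:slabs}. Consider first the sign $+$. Take $\eta>0$ so small that $t'=t+\eta$ has $\theta_a^+(t')<1$, and put $K=2|t'|+1$. Let $\mathcal B_j$ be the set of paths $w$ such that
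\begin{itemize}
\item[(i)] $X_a[w](v)\ge-\sqrt{n_{j-1}}$ for $0\le v\le n_{j-1}$;
\item[(ii)] $X_a[w](v)\ge t'\sqrt v$ for $n_{j-1}\le v\le m_j$;
\item[(iii)] $X_1[w](m_j)\ge(K+1)\sqrt{n_j}$.
\end{itemize}
Each condition has the form $\Phi(w)\ge0$, with $\Phi$ continuous and increasing in the increments of $w$. For Brownian motion such events are positively correlated: apply Harris' inequality to piecewise linear approximations and pass to the limit. By scaling, (i) and (iii) have probabilities bounded away from zero. By \eqref{eqn:persist}, (ii) has probability at least $e^{-(\theta_a^+(t')+o(1))j}$. So Proposition \ref{prop:lower} applies with $\beta=\theta_a^+(t')$.

Let $\tau$ belong to the resulting set, and let $j$ be large. By (iii), \eqref{eqn:reg} and \eqref{eqn:alltimes}, we have $X_1[W^\tau](n_{j-1})\ge K\sqrt{n_{j-1}}$. Conditions (i) and (ii) imply
$$X_a[w](v)\ge t'\sqrt{n_{j-1}+v}-K\sqrt{n_{j-1}},\qquad0\le v\le m_j.$$
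The first inequality in \eqref{eqn:sandwich} now gives
$$X_a[W^\tau](u)\ge t'\sqrt u-2a\kappa_j,\qquad n_{j-1}\le u\le n_j.$$
Hence $\liminf_n\Lambda_a^\tau(n)\ge t'>t$, and $\tau\in T_a^+(t)$. Letting $\eta\downarrow0$ proves the lower bound.

For the sign $-$, take $t'=t-\eta$ and $K=2|t'|+1$. Replace the three conditions, on the same ranges, by
$$X_a[w](v)\le\sqrt{n_{j-1}},\qquad X_a[w](v)\le t'\sqrt v,\qquad X_a[w](m_j)\le-(K+1)\sqrt{n_j}.$$
These events are decreasing, so Proposition \ref{prop:lower} applies with $\beta=\theta_a^-(t')$. The second inequality in \eqref{eqn:sandwich} gives first $X_a[W^\tau](n_{j-1})\le-K\sqrt{n_{j-1}}$, and then $X_a[W^\tau](u)\le t'\sqrt u+2a\kappa_j$ on the $j$th slab. So $\tau\in T_a^-(t)$, and we conclude as before. \qed

We now prove Corollary \ref{cor:diag}. The set in part 1 is $T_{k+1}^+(0)$, so we must evaluate $\theta_a^+(0)$ for $a=k+1$. Here $D^+$ is a cone. Suppose $g\in H^1(\gamma_a)$ is continuous, vanishes outside $D^+$, and is positive, harmonic and homogeneous of degree $\theta$ inside $D^+$. Then $(-\Delta+H\cdot\nabla)g=\theta g$ there, so $g$ is the ground state and $\theta_a^+(0)=\theta$. For $a=1$, the function $g(x)=x_+$ gives $\theta_1^+(0)=1$.

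For $a=2$, write
$$H=\frac1{\sqrt2}\begin{pmatrix}x_0+x_1&x_2+\mathbf ix_3\\x_2-\mathbf ix_3&x_0-x_1\end{pmatrix},\qquad\lmax(H)=\frac{x_0+\sqrt{x_1^2+x_2^2+x_3^2}}{\sqrt2}.$$
This identifies $\mathbb H_2$ isometrically with $\R^4$. If $\varphi$ is the angle from the positive $x_0$-axis, then $D^+=\{\varphi<3\pi/4\}$. The function $|x|^\theta\sin((\theta+1)\varphi)/\sin\varphi$ is harmonic there, and it has the other required properties when $\theta+1=4/3$. Thus $\theta_2^+(0)=1/3$ and $d_1=2/3$.

For general $a$, a function $g$ of unit norm supported in $D^+$ has $(\int g\,d\gamma_a)^2\le\gamma_a(D^+)$. The Gaussian Poincar\'e inequality therefore gives the first bound below. The $1$-Lipschitz test function $\min\{(\lmax)_+,1\}$ gives the second:
$$\pr(\lmax(\GUE)\le0)\le\theta_a^+(0)\le\frac{\pr(\lmax(\GUE)\le1)}{\pr(\lmax(\GUE)\ge1)}.$$
Part 1 now follows from \eqref{eqn:DM}.

The web path leaves row $n$ at column $P_1^\tau(n)-1$. By \eqref{eqn:reg} and \eqref{eqn:alltimes}, it follows that $\liminf_uS^\tau(u)/\sqrt u=\liminf_n\Lambda_1^\tau(n)$ for all $\tau$. So the set in part 2 lies between $T_1^+(-K+\eta)$ and $T_1^+(-K-\eta)$ for every $\eta>0$. Its dimension follows from the continuity of $\theta_1^+$, once we note that $\theta_1^+(-K)<1$. This holds because $x_+$ has Rayleigh quotient one on $(-K,\infty)$, but vanishes on $(-K,0)$ and so is not the ground state. \qed

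\section{Proof of Theorem \ref{thm:fast}}

Divide $[1/2,1]$ into $a^3$ equal intervals. Suppose $\Lambda_a^\Br\le1$ somewhere in one of them. By \eqref{eqn:drop}, either $\Lambda_a^\Br\le3$ at its left endpoint, or $B_a$ falls by at least one from its value there. By scaling and \eqref{eqn:DM},
\begin{equation}\label{eqn:window}
\pr\Big(\min_{N/2\le u\le N}\Lambda_a^\Br(u)\le1\Big)\le a^3\Big(\pr(\lmax(\GUE)\le3)+2e^{-a^3/2}\Big)=3^{-a^2/2+o(a^2)}.
\end{equation}
Recall that $F(n,n)\ge a$ exactly when $\Lambda_a(n)\le0$.

We start with the upper bounds. Take $N=2^j$ and $a=\lceil c\sqrt{\log\log N}\rceil$. By \eqref{eqn:KMT} and \eqref{eqn:window}, the probability that $F(n,n)\ge a$ for some $n\in[N/2,N]$ is at most $j^{-(c^2\log3)/2+o(1)}$. This is summable if $c^2\log3>2$, which gives the upper bound in \eqref{eqn:LIL}.

For the dynamical statement, take $0<c'<c$ and $a=\lceil c'\sqrt{\log N}\rceil$, and let $\mathcal A_N=\{\lambda:\inf_{[N/2,N]}\lambda_a\le0\}$. By \eqref{eqn:window}, Proposition \ref{prop:upper} applies with $\eta=1$ and $\beta=(c')^2\log3$. Letting $c'\uparrow c$ gives the upper bound on the dimension and the assertion about emptiness.

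Both lower bounds use the following observation. Suppose that $k_j\le\log n_j$ and $\sqrt{n_{j-1}}\log^4n_j=o(\sqrt{n_j})$. By \eqref{eqn:sandwich}, \eqref{eqn:reg} and \eqref{eqn:alltimes}, for every $\tau$ and all large $j$,
\begin{equation}\label{eqn:implies}
X_{k_j}[W^{\tau,j}](m_j)\le-\sqrt{m_j}\quad\Longrightarrow\quad F^\tau(n_j,n_j)\ge k_j.
\end{equation}

For \eqref{eqn:LIL}, let $c^2\log3<2$ and choose $\delta>0$ with $(1+\delta)c^2\log3<2$. Take $n_j=\lceil\exp(j^{1+\delta})\rceil$ and $k_j=\lceil c\sqrt{\log\log n_j}\rceil$. At a fixed time, the events on the left of \eqref{eqn:implies} are independent. By the KMT coupling and \eqref{eqn:DM} with $x=-2$, their probabilities are at least $j^{-(1+\delta)(c^2\log3)/2+o(1)}$. So almost surely infinitely many of them occur, which completes the proof of \eqref{eqn:LIL}.

Finally, let $c^2\log3<1$. Take
$$n_j=\lceil\exp(2^{j^2})\rceil,\qquad k_j=\lceil c\sqrt{\log n_j}\rceil,\qquad\kappa_j=\frac{\sqrt{n_j}}{\log n_j},$$
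and let $\mathcal B_j=\{w:X_{k_j}[w](m_j)\le-2\sqrt{m_j}\}$. By \eqref{eqn:DM}, $\pr(B^j\in\mathcal B_j)=n_j^{-(c^2\log3)/2+o(1)}$. Since $\prod_{i<j}n_i=n_j^{o(1)}$, Proposition \ref{prop:lower} applies with $\beta=c^2\log3$. We have $2k_j\kappa_j=o(\sqrt{m_j})$, so every $\tau$ in the resulting set satisfies the left side of \eqref{eqn:implies} for all large $j$. At such times $\limsup_nF^\tau(n,n)/\sqrt{\log n}\ge c$. This completes the proof. \qed

\end{document}
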